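# The Price of Batching in Linear Contextual Bandits Is a Vector Balancing Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-action linear contextual bandits with adversarial contexts, where rewards are seen only at the ends of $M$ batches fixed in advance. The contexts lie in a symmetric convex body $\mathcal X\subset\mathbb R^d$ and the unknown parameter lies in another, $\Theta$. For long horizons $T$, the fully online regret is $\tilde\Theta(\sqrt{dT})$ whatever these bodies are. We ask how the extra regret caused by batching depends on them.

For $M\ge d$ and long horizons, we show that the minimax regret is $\tilde\Theta(\sqrt{dT}+\mathrm{vb}\cdot T/M)$, where $\mathrm{vb}$ is the vector balancing constant of discrepancy theory. For general $M$, the coefficient of $T/M$ is an integral of the sequential fat-shattering dimension. The link between the two answers is a geometric theorem: if a $d$-dimensional linear class has classical fat-shattering dimension at most $Q/\varepsilon$ at every scale $\varepsilon$, then its sequential dimension is $O(Q\log^{3/2}(2d)/\varepsilon)$. We also show that when $M$ is much smaller than $d$, the discrepancy of $M$ vectors can underestimate the price polynomially.

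## 1 Introduction

Clinical trials and marketing campaigns personalize their decisions, but they usually collect outcomes on a schedule. Between two collection dates, the decision maker acts on old information. Someone planning such a study needs to know what this costs and how many dates to budget for.

Han et al. (2020) formulated this problem for linear contextual bandits. For adversarial contexts, with the contexts and the parameter in the Euclidean unit ball, they proved that the minimax regret lies between

$$
\Omega\Big(\sqrt{dT}+\sqrt{\min\{d,M\}}\,\frac TM\Big)\qquad\text{and}\qquad \tilde O\Big(\sqrt{dT}+d\,\frac TM\Big). \tag{1}
$$

Applications often come with other constraints. Features may be bounded coordinatewise, or the parameter may have small $\ell_1$ norm or small nuclear norm. Without batching, these distinctions disappear over long horizons, where the regret is always $\tilde\Theta(\sqrt{dT})$. With batching, it turns out that they persist. We therefore ask:

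> Which property of the feature set and the parameter set determines the price of batching?

The answer comes from a different problem in trial design. Given a cohort with known features, split it into two groups whose total expected outcomes are as close as possible, simultaneously for every admissible parameter. The imbalance that must be tolerated for the worst cohort is the *vector balancing constant*. Its definition involves no noise, feedback or order of arrival. We show that, up to logarithmic factors in $d$, it is the coefficient of $T/M$.

### 1.1 Related Prior Work

Perchet et al. (2016) and Gao et al. (2019) determined the batch complexity of multi-armed bandits. For linear contextual bandits with stochastic contexts, $O(\log\log T)$ batches suffice (Han et al., 2020; Ruan et al., 2021; Zhang et al., 2021; Ren and Zhou, 2024; Yu and Oh, 2026).

For adversarial contexts, $O(d\log T)$ updates suffice if the contexts may trigger the updates (Abbasi-Yadkori et al., 2011; see also Ruan et al., 2021). A fixed grid rules this out, and we know of no published improvement on (1). Wang et al. (2021) obtain an analogous batching term, linear in $d$, for linear Markov decision processes. We take the contexts to be oblivious, as Han et al. do, since adaptive contexts change even the fully online rate (Jin, 2026).

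Vector balancing constants are the subject of the theorems of Beck and Fiala (1981), Spencer (1985) and Banaszczyk (1998). Dadush et al. (2018) characterize them in arbitrary norms, and Nikolov et al. (2013) relate discrepancy to the error of private query release.

### 1.2 Our Contributions and Related Work

First, we determine the price of batching up to logarithmic factors for every pair of symmetric convex bodies and every $M$ (Theorem 1). The batching term in our upper bound contains no logarithm and does not depend on the number of actions. In the Euclidean case it matches the lower bound in (1).

Second, we show that for $M\ge d$ the price is the vector balancing constant (Theorem 2). This rests on a comparison of sequential and classical shattering (Theorem 3). Known comparisons lose a power of the logarithm of the domain size (Block et al., 2022), which for a net of a convex body is polynomial in $d$. Ours loses $\log^{3/2}(2d)$.

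Third, we show that the natural extension of Theorem 2 to few batches is false, and that the same constant governs delayed feedback (Propositions 1 and 2).

Several ingredients come from earlier work.

- The algorithm uses the stages of Auer (2002) and Chu et al. (2011), as refined by Li et al. (2019). It counts pending observations, as do Desautels et al. (2014).
- Its predictor is Littlestone's (1988), in the real-valued form of Rakhlin et al. (2015). Integrals of the sequential dimension appear in the noiseless regression bounds of Daskalakis and Golowich (2022).
- The noise in the proof of Theorem 3 adapts the recursive mechanism of Hardt and Talwar (2010). Bounding the depth of a tree by information follows Feldman and Xiao (2015) and Aaronson et al. (2018).

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The orthogonal projection onto a subspace $F$ is $\Pi_F$. Entropy and mutual information are $H$ and $I$, in nats unless stated otherwise. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde hides polylogarithmic factors in $d,K,T$.

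### 2.2 Decision Procedure and Reward Structures

Let $\mathcal X,\Theta\subset\mathbb R^d$ be known, compact, convex, origin-symmetric sets with nonempty interiors. We normalize them so that

$$
\max_{x\in\mathcal X,\ \theta\in\Theta}x^\top\theta=1,
$$

and fix a maximizing pair $(x_0,\theta_0)$.

Before play begins, an adversary chooses $\theta^\star\in\Theta$ and contexts $x_{t,a}\in\mathcal X$ for $t\in[T]$ and $a\in[K]$, where $K\ge2$. In round $t$ the learner sees the $K$ current contexts, chooses $a_t$, and earns $r_t=x_{t,a_t}^\top\theta^\star+\xi_t$. The noises $\xi_t$ are independent, centered and $1$-sub-Gaussian.

### 2.3 Sequential Batch Learning and Regret

We use the protocol of Han et al. (2020). An algorithm consists of a fixed grid $0=t_0<t_1<\dots<t_M=T$ and a possibly randomized policy. An action may depend on all contexts and actions so far, and on the rewards of completed batches. The regret is

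$$
R_T=\sum_{t=1}^T\Big(\max_{a}x_{t,a}^\top\theta^\star-x_{t,a_t}^\top\theta^\star\Big).
$$

The minimax regret $R^\star$ is the infimum over algorithms of the supremum of $\mathbb E R_T$ over parameters, contexts and noise laws.

### 2.4 Balancing versus Shattering

**Definition 1.** The vector balancing constant is $\mathrm{vb}=\sup_n\mathrm{vb}_n$, where

$$
\mathrm{vb}_n=\max_{x_1,\dots,x_n\in\mathcal X}\ \min_{\sigma\in\{\pm1\}^n}\ \max_{\theta\in\Theta}\ \sum_{i=1}^n\sigma_ix_i^\top\theta .
$$

In the usual notation this is $\mathrm{vb}(\mathcal X,\Theta^\circ)$, where $\Theta^\circ$ is the polar body.

**Definition 2.** A *tree* of depth $k$ assigns a vector $z_i\in\mathcal X$ and a threshold $c_i\in\mathbb R$ to each $i\in[k]$ and each prefix $\sigma_{<i}\in\{\pm1\}^{i-1}$. A set $V\subseteq\Theta$ *$\varepsilon$-shatters* the tree if for every $\sigma\in\{\pm1\}^k$ some $\theta_\sigma\in V$ satisfies

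$$
\sigma_i\big(z_i(\sigma_{<i})^\top\theta_\sigma-c_i(\sigma_{<i})\big)\ge\varepsilon\qquad\text{for all }i\in[k].
$$

The largest such depth is $\mathrm{sfat}(\varepsilon,V)$, with value $-1$ for empty $V$. We write $\mathrm{sfat}(\varepsilon)=\mathrm{sfat}(\varepsilon,\Theta)$. The classical dimension $\mathrm{fat}(\varepsilon)$ is the largest depth shattered by $\Theta$ when $z_i,c_i$ do not depend on the prefix. Finally, set

$$
\Lambda_M=\int_0^1\min\{M,\mathrm{sfat}(\varepsilon)\}\,d\varepsilon,\qquad Q=\sup_{\varepsilon>0}\ \varepsilon\,\mathrm{fat}(\varepsilon).
$$

**Lemma 1.**

1. $\mathrm{sfat}(\varepsilon)\le d\log_2(1+1/\varepsilon)$.
2. If $\mathrm{fat}(\varepsilon)\ge k$, there are $z_1,\dots,z_k\in\mathcal X$ with $\{(z_i^\top\theta)_{i\le k}:\theta\in\Theta\}\supseteq[-\varepsilon,\varepsilon]^k$.
3. $\mathrm{fat}(\varepsilon)\le d$ and $1\le Q\le\mathrm{vb}$.

*Proof.* The $2^k$ parameters of a shattered tree are $2\varepsilon$-separated in the norm $\theta\mapsto\max_{x\in\mathcal X}x^\top\theta$, and they lie in its unit ball. Comparing volumes gives Statement 1.

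For Statement 2, take a shattered sequence and $a\in\mathbb R^k$, and let $\sigma$ be a sign vector of $a$. Then $\theta=(\theta_\sigma-\theta_{-\sigma})/2$ lies in $\Theta$ and satisfies $\sum_ia_iz_i^\top\theta\ge\varepsilon\|a\|_1$. So the support function of the image of $\Theta$ dominates that of the cube.

The inclusion forces $k\le d$ and $\mathrm{vb}_k\ge k\varepsilon$. Finally, $\pm\theta_0$ shatter $x_0$, so $\mathrm{fat}(1)\ge1$. ∎

The following long-horizon condition is used only for the lower bound of order $\sqrt{dT}$.

**Assumption 1.** $\mathrm{fat}(\sqrt{d/T})=d$.

Every pair $(\mathcal X,\Theta)$ satisfies it for large $T$. Euclidean balls satisfy it when $T\ge d^2$, which is the horizon assumed by Han et al.

### 2.5 Intuition of Technical Results

To waste a batch, the adversary offers two actions whose order the learner cannot predict. If their gap is $\varepsilon$, the batch costs about $\varepsilon T/M$. A shattered tree supplies $\mathrm{sfat}(\varepsilon)$ such questions in succession, which suggests the price $\Lambda_M T/M$.

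To pay no more than this, the learner must convert each wasted batch into progress. This is possible because the width of a confidence interval depends only on the contexts played. During a batch, the learner can thus tell which mean rewards it *will* know to accuracy $\varepsilon$ once the batch ends. It relies on predictions only for those actions. Every large prediction error is then exposed at the end of the batch, and it lowers the sequential dimension of the remaining parameters.

A classically shattered sequence is a list of questions fixed in advance, and by Lemma 1 it cannot be balanced. A tree can be much more efficient, as binary search shows. Theorem 3 says that in dimension $d$, every tree is nevertheless matched by a fixed list with nearly the same total margin. That list may consist of up to $d$ small questions, which is why Theorem 2 needs $d$ batches.

## 3 Learning with Any Number of Batches

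### 3.1 Main Results

**Theorem 1.** Let $1\le M\le T$.

1. Algorithm 1 below satisfies
$$
\mathbb E R_T\le C\Big(\sqrt{dT\log(2T)\log(KT)}+\Lambda_M\frac TM\Big).
$$
2. Conversely,
$$
R^\star\ge\frac{c\,\Lambda_M}{\log(2M)\log(2T)}\cdot\frac TM .
$$
Under Assumption 1, also $R^\star\ge\sqrt{dT}/8$.

Under Assumption 1, therefore, $R^\star=\tilde\Theta(\sqrt{dT}+\Lambda_MT/M)$. The Euclidean case is computed in Appendix C.1.

**Corollary 1.** If $\mathcal X$ and $\Theta$ are Euclidean unit balls, then $\Lambda_M\le19\sqrt{\min\{d,M\}}$. Hence the lower bound in (1) is attained, with logarithmic loss only in the term $\sqrt{dT}$.

### 3.2 A Sequential Batch Predict-and-Verify Algorithm

For nonempty $V\subseteq\Theta$, define the predictor

$$
f_{V,\varepsilon}(x)=\sup\big\{u:\ \mathrm{sfat}(\varepsilon,\{\theta\in V:x^\top\theta\ge u\})=\mathrm{sfat}(\varepsilon,V)\big\}\in[-1,1].
$$

For empty $V$, set $f_{V,\varepsilon}=0$.

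**Lemma 2.** Let $V\ne\emptyset$, $x\in\mathcal X$ and $|y-f_{V,\varepsilon}(x)|>4\varepsilon$. Then $V'=\{\theta\in V:|x^\top\theta-y|\le2\varepsilon\}$ satisfies $\mathrm{sfat}(\varepsilon,V')<\mathrm{sfat}(\varepsilon,V)$.

*Proof.* If $y>f_{V,\varepsilon}(x)+4\varepsilon$, apply the definition of the predictor with $u=y-2\varepsilon$. Otherwise $y+4\varepsilon<f_{V,\varepsilon}(x)$, so $\{\theta\in V:x^\top\theta\ge y+4\varepsilon\}$ has the same dimension as $V$. If $V'$ did too, joining their trees under the root $(x,y+3\varepsilon)$ would give a deeper tree shattered by $V$. ∎

By John's theorem, we can change coordinates, preserving all products $x^\top\theta$, so that $\Theta$ lies between the Euclidean balls of radii $d^{-1/2}$ and $1$. Then $\|x\|_2\le\sqrt d$ on $\mathcal X$. The algorithm works in these coordinates, with

$$
\gamma=1+\sqrt{2\log(2KT^3)},\qquad \Gamma=2\gamma^2d\log(1+T),\qquad S=\max\{0,\lfloor\tfrac12\log_2(T/\Gamma)\rfloor\},\qquad\varepsilon_s=2^{-s}.
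$$

**Algorithm 1 (Sequential Batch Predict-and-Verify).**

*Grid choice.* Take $t_m=\lfloor mT/M\rfloor$.

*Initialization.* For each stage $s\in[S]$, set $\Psi^s=\emptyset$ and $V^s=\Theta$. Throughout, write

$$
A_t^s=I_d+\sum_{\tau\in\Psi^s,\ \tau<t}x_{\tau,a_\tau}x_{\tau,a_\tau}^\top,\qquad
\hat\theta_t^s=(A_t^s)^{-1}\sum_{\tau\in\Psi^s,\ \tau<t}r_\tau x_{\tau,a_\tau}.
$$

*In round $t$.* Set $\mathcal A_1=[K]$. For $s=1,\dots,S$:

- **(a)** If some $a\in\mathcal A_s$ has $\gamma\|x_{t,a}\|_{(A_t^s)^{-1}}>\varepsilon_s$, play the smallest such $a$, add $t$ to $\Psi^s$, and end the round.
- **(b)** Otherwise, record $(t,a)$ as a *query* of stage $s$ for every $a\in\mathcal A_s$. With $f=f_{V^s,\varepsilon_s}$, set
$$
\mathcal A_{s+1}=\Big\{a\in\mathcal A_s: f(x_{t,a})\ge\max_{a'\in\mathcal A_s}f(x_{t,a'})-8\varepsilon_s\Big\}.
$$

If no action has been played, play the smallest action in $\mathcal A_{S+1}$.

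*At the end of a batch.* For every stage $s$ and every query $(t,a)$ that it made in this batch, update

$$
V^s\leftarrow\{\theta\in V^s:|x_{t,a}^\top(\theta-\hat\theta_t^s)|\le\varepsilon_s\}.
$$

The matrix $A_t^s$ involves no rewards, and $\hat\theta_t^s$ is used only after the batch containing $t$ has ended. The algorithm therefore respects the batch constraint. We make no claim that its predictor is efficiently computable.

### 3.3 Regret Analysis for the Upper Bound

Step (a) costs $O(\sqrt{\Gamma T})$ in total, as it would without batches. By Lemma 2, stage $s$ makes an inaccurate prediction in at most $\mathrm{sfat}(\varepsilon_s)$ batches. When $s$ is the first inaccurate stage in a batch, the earlier stages have already removed every action whose gap exceeds $32\varepsilon_s$. Such a batch is charged $O(\varepsilon_sT/M)$, and summing over stages gives $O(\Lambda_MT/M)$. Appendix B contains the full proof.

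### 3.4 Regret Analysis for the Lower Bound

Fix an algorithm and let the noise be standard Gaussian. Each construction draws the parameter and the contexts at random before play begins, so its average regret bounds the worst case from below. We use two actions, duplicating one of them if $K>2$. Note that the $n$ longest batches contain at least $nT/M$ rounds.

The first lemma carries the constructions of Han et al. (2020) and Chu et al. (2011) over to a general cube.

**Lemma 3.** For every $\varepsilon>0$, $R^\star\ge\varepsilon\min\{M,\mathrm{fat}(\varepsilon)\}\,T/M$. In particular, $R^\star\ge T/M$. Under Assumption 1, $R^\star\ge\sqrt{dT}/8$.

*Proof.* Let $k=\min\{M,\mathrm{fat}(\varepsilon)\}$ and draw uniform signs $\sigma\in\{\pm1\}^k$. By Lemma 1, we can choose $\theta^\star$ with $z_i^\top\theta^\star=\varepsilon\sigma_i$ for all $i$. Offer $\pm z_i$ throughout the $i$-th longest batch, for $i\le k$, and offer zero contexts elsewhere. Actions in that batch are independent of $\sigma_i$, so each has expected regret $\varepsilon$.

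For the last claim, take $k=d$ and $\varepsilon=\frac12\sqrt{d/T}$, and offer each pair $\pm z_i$ for $\lfloor T/d\rfloor\ge T/(2d)$ rounds. Flipping $\sigma_i$ changes the law of the whole transcript by at most $2\varepsilon^2T/d=1/2$ in KL divergence. By Pinsker's inequality, each of these actions is wrong with probability at least $1/4$. A wrong action costs $2\varepsilon$, so the regret is at least $T\varepsilon/4$. ∎

A tree raises two further difficulties. Its thresholds must be realized by actions, and the rewards at one node may reveal the answers at later nodes. We handle the second difficulty by asking only a sparse random subset of the questions.

**Lemma 4.** For $\varepsilon\in[1/T,1]$,

$$
R^\star\ge\frac{c\,\varepsilon\min\{M,\mathrm{sfat}(\varepsilon)\}}{\log(2T)}\cdot\frac TM .
$$

*Proof.* In this proof information is measured in bits. Put $b=\lceil\log_2(2T)\rceil$ and $q=\lfloor\mathrm{sfat}(\varepsilon)/(2b)\rfloor$. If $q=0$, the claim follows from $R^\star\ge T/M$. Otherwise take an $\varepsilon$-shattered tree of depth $2bq$. Its thresholds lie in $[-1,1]$. Draw a uniform path $\sigma$, and split it into $q$ consecutive blocks $\sigma^{(1)},\dots,\sigma^{(q)}$ of length $2b$.

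**1. The questions.** Let $w=x_0^\top\theta_\sigma$. Round it to a point $\hat w$ of a fixed subset of $[-1,1]$ with at most $2T$ elements, so that $|w-\hat w|\le\varepsilon/2$. Set

$$
\theta^\star=\tfrac13\big(\theta_\sigma+(1-w)\theta_0\big).
$$

Then $\theta^\star\in\Theta$ and $x_0^\top\theta^\star=1/3$.

Independently choose a uniform level $J_i$ in each block $i$. If $(z,\eta)$ are the vector and threshold at level $J_i$ of the path, define

$$
x_i^+=\tfrac13z,\qquad x_i^-=\tfrac13\big(\eta+(1-\hat w)z^\top\theta_0\big)x_0 .
$$

Both lie in $\mathcal X$, and

$$
\sigma_{J_i}(x_i^+-x_i^-)^\top\theta^\star=\frac{\sigma_{J_i}}9\Big(z^\top\theta_\sigma-\eta+(\hat w-w)z^\top\theta_0\Big)\ge\frac{\varepsilon}{18}. \tag{2}
$$

**2. Many questions stay hard.** Let $Y_i$ consist of $T$ independent noisy rewards of $x_i^+$. Define

$$
G_i=\big(\hat w,(\sigma^{(l)},J_l,Y_l)_{l\le i}\big),\qquad h_i=H(\sigma_{J_i}\mid G_{i-1},J_i,\sigma_{<J_i}).
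$$

Since $J_i$ is independent of $(\sigma,G_{i-1})$, the chain rule gives $2b\,h_i=H(\sigma^{(i)}\mid G_{i-1})$. The mean reward of $x_i^+$ lies in $[-1,1]$, so the Gaussian channel bound gives

$$
I(\sigma;Y_i\mid G_{i-1},\sigma^{(i)},J_i)\le\tfrac12\log_2(1+T)\le b.
$$

For $i=q$ this information is zero, because the conditioning determines $\sigma$. Also $H(\hat w)\le b$. Hence

$$
2bq=I(\sigma;G_q)\le qb+2b\sum_{i=1}^qh_i .
$$

So $\sum_ih_i\ge q/2$. Since $h_i\le1$, at least $q/3$ indices have $h_i\ge1/4$. For each of them, Fano's inequality shows that any guess of $\sigma_{J_i}$ from $(G_{i-1},J_i,\sigma_{<J_i})$ is wrong with probability at least $1/25$.

**3. The contexts.** Take $n=\min\{M,\lceil q/3\rceil\}$ of these indices. Assign them to the $n$ longest batches, with smaller indices going to earlier batches. Offer $(x_i^+,x_i^-)$ throughout the batch assigned to $i$, and offer zero contexts elsewhere.

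During that batch, the learner's history can be simulated from $(G_{i-1},J_i,\sigma_{<J_i})$ and independent randomness. Indeed, these variables determine all contexts so far. Earlier rewards of $x_l^+$ can be read from $Y_l$, and each $x_l^-$ has a known mean because $x_0^\top\theta^\star=1/3$.

By (2), each round of the batch has expected regret at least $\varepsilon/450$. The total is at least $\varepsilon nT/(450M)$. The claim follows since $q\ge\mathrm{sfat}(\varepsilon)/(4b)$. ∎

*Proof of Theorem 1, Statement 2.* The interval $[0,1/M]$ contributes at most $1\le MR^\star/T$ to $\Lambda_M$. On $[1/M,1]$, Lemma 4 bounds the integrand by $C\log(2T)MR^\star/(T\varepsilon)$. Integrating proves the first inequality. The second is part of Lemma 3. ∎

## 4 Learning with at Least $d$ Batches

### 4.1 Main Results

**Theorem 2.** Let $d\le M\le T$.

1. Algorithm 1 satisfies
$$
\mathbb E R_T\le C\Big(\sqrt{dT\log(2T)\log(KT)}+\log^{5/2}(2d)\cdot\mathrm{vb}\cdot\frac TM\Big).
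$$
2. Conversely,
$$
R^\star\ge\frac{c}{\log(2d)}\cdot\mathrm{vb}\cdot\frac TM .
$$

The two batching terms differ by a factor independent of $T$, $M$ and $K$. If $T\ge d^4$, then by Lemma 3 fewer than $d$ batches cost at least $T/d\ge T^{1/8}\sqrt{dT}$. We obtain the batch complexity.

**Corollary 2.** For $T\ge d^4$, the number of batches necessary and sufficient for regret $\tilde O(\sqrt{dT})$ is $\tilde\Theta(\mathrm{vb}\cdot\sqrt{T/d})$.

Known discrepancy bounds now give the following rates, up to logarithmic factors. In the last row, contexts and parameters are $\sqrt d\times\sqrt d$ matrices.

| Norm on contexts | Norm on parameter | $\mathrm{vb}$ | Batches needed |
|---|---|---|---|
| $\ell_1$ | $\ell_\infty$ | $d$ | $\sqrt{dT}$ |
| $\ell_2$ | $\ell_2$ | $\sqrt d$ | $\sqrt T$ |
| $\ell_\infty$ | $\ell_1$ | $\sqrt d$ | $\sqrt T$ |
| $\ell_2$ | $\ell_1$ | $1$ | $\sqrt{T/d}$ |
| Frobenius | nuclear | $d^{1/4}$ | $\sqrt T/d^{1/4}$ |

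The third row is Spencer's (1985) theorem, which is tight for Hadamard matrices. In the other rows $\mathcal X$ lies in the Euclidean unit ball. There, Banaszczyk's (1998) theorem gives $\mathrm{vb}\le C\,\mathbb E\max_{\theta\in\Theta}g^\top\theta$ for a standard Gaussian vector $g$, and the standard basis gives the lower bounds. The fourth row is the setting of the Komlós problem.

### 4.2 Regret Analysis

Theorem 2 follows from two geometric statements, proved in Appendix C.

**Theorem 3.** For every $\varepsilon>0$,

$$
\mathrm{sfat}(\varepsilon)\le\frac{C\,Q\log^{3/2}(2d)}{\varepsilon}.
$$

**Lemma 5.** $\mathrm{vb}\le CQ\log(2d)$.

The proof of Theorem 3 treats a shattered tree as a code, in which $\theta_\sigma$ encodes the path $\sigma$. Most bits remain decodable after adding independent noise that is small along a typical node. On the other hand, the absence of large cubes makes every projection of $\Theta$ small in volume. This lets us construct such a noise that passes only $O(Q\log^{3/2}(2d)/\varepsilon)$ nats.

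*Proof of Theorem 2.* Use Lemma 1 for $\varepsilon\le1/d$ and Theorem 3 for larger $\varepsilon$. Since $Q\ge1$,

$$
\int_0^1\mathrm{sfat}(\varepsilon)\,d\varepsilon\le C\log(2d)+CQ\log^{3/2}(2d)\log d\le CQ\log^{5/2}(2d). \tag{3}
$$

Statement 1 follows from Theorem 1 and $Q\le\mathrm{vb}$. Since $\mathrm{fat}(\varepsilon)\le d\le M$, Lemma 3 gives $R^\star\ge QT/M$. Lemma 5 then gives Statement 2. ∎

In particular, when $M\ge d$, the cube construction is optimal in every geometry up to a factor $O(\log^{5/2}(2d))$ in the batching term.

### 4.3 Extensions and Generalizations

For $M<d$, one might expect Theorem 2 to hold with $\mathrm{vb}_M$ in place of $\mathrm{vb}$, as it does for Euclidean balls. This fails by nearly a factor of $M$.

**Proposition 1.** For every $M\ge3$ there is a pair $(\mathcal X,\Theta)$ in dimension $d\le CM^5$ such that $\mathrm{vb}_M\le C\log^2M$, while $R^\star\ge cT/\log(2T)$ for all $T\ge M$.

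At $T=dM^2$, the proposed extension would give regret $\tilde O(T/M)$, whereas the truth is $\tilde\Theta(T)$.

The same method applies to delays. With a fixed action set, loss-independent delays carry a dimension-free penalty (Schlisselberg et al., 2026). With adversarial contexts, the penalty is again a balancing constant.

**Proposition 2.** Suppose that there are no batches, and that $r_t$ is revealed at the end of round $t+D$. If $T\ge d(D+1)$, the minimax regret obeys both bounds of Theorem 2 with $D+1$ in place of $T/M$.

Both propositions are proved in Appendix D.

## 5 Conclusion

The shapes of the feature and parameter sets determine the price of batching, even over horizons where they no longer affect the fully online rate. With at least $d$ batches, that price is the vector balancing constant up to logarithmic factors in $d$. We leave open whether these factors can be removed, and whether a polynomial-time algorithm attains the bound for general bodies.

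## Appendix A. Auxiliary Results

We use the following published results.

**Fact 1** (Rudelson and Vershynin, 2006). Suppose a class of real functions has fat-shattering dimension at most $Q/\varepsilon$ at every scale $\varepsilon>0$. Then for every finitely supported probability measure $\mu$ and every $r>0$, the class can be covered by at most $\exp(CQ/r)$ balls of radius $r$ in $L_2(\mu)$.

This is their comparison of uniform entropy with a regularly decaying majorant of the dimension, applied to the majorant $Q/\varepsilon$.

**Fact 2** (the slicing theorem; Klartag and Lehec, 2025, in the equivalent form due to Ball, 1988). Every even log-concave probability density $p$ on $\mathbb R^n$ satisfies $\|p\|_\infty^{1/n}(\det\mathrm{Cov}\,p)^{1/(2n)}\le C$.

**Fact 3** (Dadush et al., 2018). We have

$$
\mathrm{vb}\le C\log(2d)\,\sup\ \mathrm{vol}_k\Big(\Big\{a\in\mathbb R^k:\sum_ia_iz_i\in\Theta^\circ\Big\}\Big)^{-1/k},
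$$

where the supremum is over $k\in[d]$ and linearly independent $z_1,\dots,z_k\in\mathcal X$.

**Fact 4** (Bourgain and Milman, 1987). Every symmetric convex body $B\subset\mathbb R^k$ satisfies $(\mathrm{vol}(B)\,\mathrm{vol}(B^\circ))^{1/k}\ge c/k$.

## Appendix B. Proof of Theorem 1, Statement 1

Let $s_t$ be the stage at which round $t$ ends, with $s_t=S+1$ if step (a) is never triggered.

**1. Confidence bounds.** For each $t$, draw independent copies $\xi_t^1,\dots,\xi_t^{S+1}$ of $\xi_t$, and use $\xi_t^{s_t}$ as the noise in round $t$. This does not change the law of the process, because $s_t$ is determined by earlier noises. Write $\xi^s=(\xi_t^s)_{t\le T}$.

We claim that the set of rounds reaching stage $s$, and their sets $\mathcal A_s$, are functions of $\xi^1,\dots,\xi^{s-1}$. This is clear for $s=1$. Given the claim for $s$, step (a) determines $\Psi^s$, the actions played in $\Psi^s$ and the queries of stage $s$ without using further rewards. The estimates and predictors of stage $s$ are then functions of $\xi^1,\dots,\xi^s$. So are the sets $\mathcal A_{s+1}$, which proves the claim.

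Conditionally on $\xi^1,\dots,\xi^{s-1}$, the design of stage $s$ is therefore fixed. With $x=x_{t,a}$ and $A=A_t^s$,

$$
x^\top(\hat\theta_t^s-\theta^\star)=-x^\top A^{-1}\theta^\star+\sum_{\tau\in\Psi^s,\ \tau<t}x^\top A^{-1}x_{\tau,a_\tau}\,\xi_\tau^s .
$$

The first term is at most $\|x\|_{A^{-1}}$ in absolute value. The second is conditionally sub-Gaussian with variance proxy at most $\|x\|_{A^{-1}}^2$. Hence the absolute error exceeds $\gamma\|x\|_{A^{-1}}$ with probability at most $1/(KT^3)$.

There are at most $KT^2$ triples $(s,t,a)$. With probability at least $1-1/T$, therefore,

$$
|x_{t,a}^\top(\hat\theta_t^s-\theta^\star)|\le\varepsilon_s\quad\text{for every query $(t,a)$ of every stage $s$.} \tag{4}
$$

The complementary event contributes at most $2$ to the expected regret. From now on assume (4). Then $\theta^\star\in V^s$ at all times.

**2. Each stage errs in few batches.** Say that stage $s$ *errs* in a batch if one of its queries there has

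$$
|f_{V^s,\varepsilon_s}(x_{t,a})-x_{t,a}^\top\theta^\star|>4\varepsilon_s .
$$

By (4), every $\theta$ that survives the next update satisfies $|x_{t,a}^\top(\theta-\theta^\star)|\le2\varepsilon_s$. Lemma 2, with $y=x_{t,a}^\top\theta^\star$, shows that $\mathrm{sfat}(\varepsilon_s,V^s)$ drops. This dimension never increases and stays nonnegative. So stage $s$ errs in at most $\min\{M,\mathrm{sfat}(\varepsilon_s)\}$ batches.

**3. Regret of one round.** Suppose stage $s$ does not err in the current batch, $\mathcal A_s$ contains an optimal action, and step (b) is executed. That action then survives. Every action in $\mathcal A_{s+1}$ has gap at most $8\varepsilon_s+2\cdot4\varepsilon_s=32\varepsilon_{s+1}$. All actions in $\mathcal A_1$ have gap at most $2\le32\varepsilon_1$.

Let $e_t$ be the first stage that errs in the batch containing $t$, or $S+1$ if there is none. Since $a_t\in\mathcal A_{\min\{s_t,e_t\}}$, the regret of round $t$ is at most $32\varepsilon_{\min\{s_t,e_t\}}$. Summing over rounds,

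$$
\frac{R_T}{32}\le T\varepsilon_{S+1}+\sum_{s=1}^S\varepsilon_s|\Psi^s|+\Big\lceil\frac TM\Big\rceil\sum_{s=1}^S\varepsilon_s\min\{M,\mathrm{sfat}(\varepsilon_s)\}. \tag{5}
$$

**4. Summation.** Each addition to $\Psi^s$ raises $\log\det A_t^s$ by at least $\log(1+\varepsilon_s^2/\gamma^2)\ge\varepsilon_s^2/(2\gamma^2)$. The trace is at most $d(1+T)$, so the log-determinant is at most $d\log(1+T)$. Hence $|\Psi^s|\le\Gamma/\varepsilon_s^2$.

By the choice of $S$, the first two terms in (5) total at most $3\sqrt{\Gamma T}$. Since $\mathrm{sfat}$ is nonincreasing, the last sum is at most $2\Lambda_M$. We conclude that

$$
\mathbb E R_T\le96\sqrt{\Gamma T}+128\,\Lambda_M\frac TM+2.\qquad∎
$$

## Appendix C. Proof of Theorem 3 and the Main Lemmas

### C.1 A Tree Survives Additive Noise

**Lemma 6.** Let a tree of depth $k\ge1$, with nodes $z_i$ in a Euclidean space, be $\varepsilon$-shattered by vectors $\theta_\sigma$. Let $\sigma$ be uniform. Let $Z$ be a random vector independent of $\sigma$ with $\frac1k\sum_i\mathbb E(z_i^\top Z)^2\le\varepsilon^2/16$. Then $I(\sigma;\theta_\sigma+Z)\ge k/3$.

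*Proof.* Given $\sigma_{<i}$ and $Y=\theta_\sigma+Z$, guess $\sigma_i$ by the sign of $z_i^\top Y-c_i$. An error requires $|z_i^\top Z|\ge\varepsilon$. By Markov's inequality, the error probabilities average at most $1/16$. Let $h$ be the binary entropy function. Fano's inequality and concavity give

$$
H(\sigma\mid Y)=\sum_iH(\sigma_i\mid\sigma_{<i},Y)\le k\,h(1/16).
$$

Finally, $\log2-h(1/16)>1/3$. ∎

*Proof of Corollary 1.* Apply Lemma 6 with $Z\sim\mathcal N(0,\varepsilon^2I_d/16)$. The Gaussian channel bound gives

$$
\mathrm{sfat}(\varepsilon)\le\frac{3d}2\log\Big(1+\frac{16}{d\varepsilon^2}\Big)\le\frac{24}{\varepsilon^2}.
$$

Since $\int_0^\infty\log(1+a^2/\varepsilon^2)\,d\varepsilon=\pi a$, the first bound gives $\Lambda_M\le6\pi\sqrt d$. The second gives $\Lambda_M\le2\sqrt{24M}$. ∎

### C.2 Proof of Theorem 3

Take an $\varepsilon$-shattered tree of depth $k\ge1$ and a uniform path $\sigma$.

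**1. Coordinates adapted to the tree.** Let $\mu$ be the law of the node at a uniformly random level of the path. Let $\Sigma=\mathbb E_\mu zz^\top$, and let $E_0$ be the range of $\Sigma$. Every node lies in $E_0$. Taking inverses on $E_0$, define

$$
B=\Sigma^{1/2}\Theta,\qquad w_\sigma=\Sigma^{1/2}\theta_\sigma,\qquad u_i=\Sigma^{-1/2}z_i .
$$

Then $B$ is a symmetric convex body in $E_0$. The vectors $w_\sigma\in B$ $\varepsilon$-shatter the tree $(u_i,c_i)$, and

$$
\frac1k\sum_{i=1}^k\mathbb E\,u_iu_i^\top=I_{E_0}. \tag{6}
$$

Euclidean distance in $B$ equals $L_2(\mu)$ distance between the corresponding linear functions. By Fact 1, for every $n\ge1$ the body $B$ is covered by at most $e^n$ balls of radius $CQ/n$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So every $n$-dimensional subspace $F\subseteq E_0$ satisfies

$$
\mathrm{vol}_n(\Pi_FB)^{1/n}\le CQ\,n^{-3/2}. \tag{7}
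$$

**2. An orthogonal decomposition.** Suppose $E_j$ has been defined and has dimension $n_j\ge1$. Let $U_j$ be uniform on $B_j=\Pi_{E_j}B$, independently of everything else. Let $\lambda_1\ge\dots\ge\lambda_{n_j}$ be the eigenvalues of its covariance. Define $E_{j+1}$ as the span of the first $\lfloor n_j/2\rfloor$ eigenvectors, and $F_j$ as the span of the others.

The process reaches dimension zero after $L\le\log_2(2d)$ steps. It yields an orthogonal decomposition $E_0=F_0\oplus\dots\oplus F_{L-1}$.

Fix $j$, put $n=\lfloor n_j/2\rfloor+1$, and let $F$ be the span of the first $n$ eigenvectors. The vector $\Pi_FU_j$ has an even log-concave density supported on $\Pi_FB$. The supremum of this density is at least $1/\mathrm{vol}_n(\Pi_FB)$. Fact 2 and (7) give

$$
\lambda_n\le(\lambda_1\cdots\lambda_n)^{1/n}\le CQ^2n^{-3}.
$$

All eigenvalues belonging to $F_j$ are at most $\lambda_n$, and $n\ge n_j/2$. Hence, for a universal constant $C_0$,

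$$
\mathbb E\|\Pi_{F_j}U_j\|_2^2\le n_j\lambda_n\le\frac{C_0^2Q^2}{n_j^2}. \tag{8}
$$

**3. The noise is small along the tree.** Set

$$
\beta_j=\frac{\varepsilon n_j}{4C_0Q\sqrt L},\qquad Z=\sum_{j=0}^{L-1}\beta_j\Pi_{F_j}U_j .
$$

Orthogonality and (8) give $\mathbb E\|Z\|_2^2\le\varepsilon^2/16$. Since $Z$ is independent of $\sigma$, (6) gives $\frac1k\sum_i\mathbb E(u_i^\top Z)^2=\mathbb E\|Z\|_2^2$. By Lemma 6,

$$
I(\sigma;w_\sigma+Z)\ge k/3. \tag{9}
$$

**4. The noise passes little information.** Let $Y_j=\Pi_{E_j}w_\sigma+\beta_jU_j$. Then $w_\sigma+Z=\sum_j\Pi_{F_j}Y_j$ is a function of $(Y_0,\dots,Y_{L-1})$.

By convexity, $Y_j\in(1+\beta_j)B_j$, so its differential entropy is at most $\log\mathrm{vol}((1+\beta_j)B_j)$. Given $\sigma$, the $Y_j$ are independent and uniform on translates of $\beta_jB_j$. Data processing and subadditivity of entropy give

$$
I(\sigma;w_\sigma+Z)\le\sum_{j=0}^{L-1}n_j\log\Big(1+\frac1{\beta_j}\Big)\le\sum_{j=0}^{L-1}\frac{n_j}{\beta_j}=\frac{4C_0QL^{3/2}}{\varepsilon}.
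$$

Together with (9), this gives $k\le12C_0QL^{3/2}/\varepsilon$. ∎

### C.3 Proof of Lemma 5

Take linearly independent $z_1,\dots,z_k\in\mathcal X$, and let $B=\{(z_i^\top\theta)_{i\le k}:\theta\in\Theta\}$. The set appearing in Fact 3 is $B^\circ$.

Apply Fact 1 with $\mu$ uniform on the $z_i$. It covers $B$ by at most $e^k$ Euclidean balls of radius $CQ/\sqrt k$, so $\mathrm{vol}(B)^{1/k}\le CQ/k$. Fact 4 gives $\mathrm{vol}(B^\circ)^{-1/k}\le CQ$, and Fact 3 completes the proof. ∎

## Appendix D. Proofs of Propositions

### D.1 Proof of Proposition 1

**Construction.** Let $N=2^M$ and $G_{ij}=\mathbf 1\{i\le j\}$ for $i,j\in[N]$. We use the standard low-rank approximation of this matrix. Index coordinates by the dyadic subintervals of $[N]$. Let $a_i$ mark the intervals containing $i$, and let $b_j$ mark those in the dyadic partition of $[1,j]$. Then $G_{ij}=a_i^\top b_j$, and both vectors have squared norm at most $M+1$.

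The Johnson–Lindenstrauss lemma maps $n$ vectors into dimension $O(\delta^{-2}\log n)$ while changing each inner product $a^\top b$ by at most $\delta\|a\|_2\|b\|_2$. Taking $\delta=1/(8M(M+1))$ gives a matrix $\tilde G$ of rank $d\le CM^5$ with

$$
|\tilde G_{ij}-G_{ij}|\le\frac1{8M}\qquad\text{for all }i,j.
$$

Let $\rho=\max_{i,j}|\tilde G_{ij}|\in[7/8,9/8]$. Write $\tilde G_{ij}/\rho=u_i^\top v_j$, where both families span $\mathbb R^d$. Take $\mathcal X=\mathrm{conv}\{\pm u_i\}$ and $\Theta=\mathrm{conv}\{\pm v_j\}$.

**The regret is large.** Binary search for $j$, with nodes $u_i$ and threshold $1/(2\rho)$, is a tree of depth $M$. The $v_j$ shatter it with margin $3/(8\rho)\ge1/3$. Lemma 4 gives $R^\star\ge cT/\log(2T)$.

**Any $M$ contexts can be balanced.** Write $x_l=\sum_i\alpha_l(i)u_i$ for $l\in[M]$, where $\alpha_l$ is a signed measure on $[N]$ with $\|\alpha_l\|_1\le1$. For any signs,

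$$
\max_{\theta\in\Theta}\sum_l\sigma_lx_l^\top\theta\le\frac87\Big(\max_j\Big|\sum_l\sigma_l\alpha_l([1,j])\Big|+\frac18\Big). \tag{10}
$$

Let $\nu=\sum_l|\alpha_l|$, which has mass at most $M$. Put $j_0=0$ and $j_r=\min\{j:\nu([1,j])\ge r\}$ for integers $1\le r\le\nu([N])$. This gives at most $M$ cells $(j_{r-1},j_r]$. Every prefix $[1,j]$ is a union of initial cells and a remainder of $\nu$-mass less than $1$.

Group the cells dyadically, using $\ell=\lceil\log_2M\rceil+1$ levels. For each $l$, the vector of $\alpha_l$-masses of the groups has $\ell_1$ norm at most $\ell$. The theorem of Beck and Fiala (1981) states that vectors of $\ell_1$ norm at most $1$ have a signed sum of $\ell_\infty$ norm at most $2$. So there are signs for which every group has signed mass at most $2\ell$ in absolute value.

A union of initial cells is a disjoint union of at most $\ell$ groups. The maximum over $j$ in (10) is therefore at most $2\ell^2+1$. ∎

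### D.2 Proof of Proposition 2

Run Algorithm 1, but process the queries of round $t$ at the end of round $t+D$. For the analysis, continue these updates past round $T$. The proof of (4) is unchanged.

Define errors for single rounds instead of batches. If stage $s$ errs in round $t$, Lemma 2 shows that $\mathrm{sfat}(\varepsilon_s,V^s)$ is strictly smaller in round $t+D+1$. So stage $s$ errs in at most $(D+1)\,\mathrm{sfat}(\varepsilon_s)$ rounds. Inequality (5) then holds with its last term replaced by

$$
(D+1)\sum_s\varepsilon_s\,\mathrm{sfat}(\varepsilon_s)\le2(D+1)\int_0^1\mathrm{sfat}(\varepsilon)\,d\varepsilon ,
$$

and (3) gives the upper bound.

For the lower bound, use the cube construction of Lemma 3, offering each pair $\pm z_i$ for $D+1$ consecutive rounds. There is room for all $\mathrm{fat}(\varepsilon)\le d$ windows. No reward from a window arrives before its last action, so the regret is at least $(D+1)\,\varepsilon\,\mathrm{fat}(\varepsilon)$. Take the supremum over $\varepsilon$ and apply Lemma 5. ∎
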